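\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\err}{\operatorname{err}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Note on the number of sign changes in the D-iteration\\ for a Perron vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how often the algorithm DI$+$, which computes the Perron vector of an irreducible stochastic matrix, must switch between positive and negative fluids. For every $k$ and every small $\eps$, we construct a weighted undirected graph on which $k+1$ sign changes give the exact solution in $4k+5$ diffusions, while $k$ sign changes require $\Omega(\eps^{-1/2})$ diffusions, full or partial, to reach an entrywise relative error $\eps$. If only full diffusions are allowed, the loss is unbounded on directed graphs with five nodes, at the error $1/(32k+64)$. Conversely, partial diffusions with one sign change can imitate any sequence, up to an additional error $\eps\le1$, at $O(\kappa/\eps)$ times its cost, where $\kappa$ is the ratio of the extreme entries of the Perron vector. For one sign change, the order $1/\eps$ is optimal.
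\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the algorithm DI$+$ of Hong and Jacquet \cite{dip}, which solves
$$
X=P.X
$$
by diffusing a signed fluid one node at a time. Hong and Burnside \cite{note} obtain its convergence by diffusing negative fluids only. They point out that mixing the signs can cause oscillations, but also that the best sequence may need a positive fluid.

The convergence guarantee extends to finitely many changes of sign (Theorem~\ref{th:conv}). One may therefore hope that a few sign changes recover the speed of the best sequence. We show that no fixed number does, and that the last sign change can make an arbitrarily large difference. Theorem~\ref{th:main} gives, up to constant factors, the trade-off between cost and sign changes on a family of weighted undirected graphs. Theorem~\ref{th:snake} gives a stronger obstruction for full diffusions. Theorems~\ref{th:sim} and~\ref{th:one} bound what can be lost with partial diffusions and one sign change. Our examples mix slowly, and Remark~\ref{rem:hit} explains why.

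For other work on the one-signed scheme, see its distributed version \cite{hmb}. The effect of fluid cancellation is examined numerically in \cite{interp}. The closely related RLGL method \cite{rlgl} moves both signs. Its authors identify the Gauss--Southwell method for PageRank as a one-signed special case, and report gains from using both signs. Convergence rates for RLGL are proved in \cite{rlgl,agl}. We know of no earlier lower bound in terms of the number of sign changes.

\section{Notation}\label{sec:notation}
Throughout the paper:
\begin{itemize}
\item $P$ is an irreducible column-stochastic matrix of size $N$;
\item $\pi>0$ satisfies $P.\pi=\pi$ and $\sum_i\pi_i=1$, and $\kappa=\pi_{\max}/\pi_{\min}$;
\item $e=(1/N,\dots,1/N)^t$, and $x^+=\max(x,0)$;
\item $X_n$ is the estimate after $n$ diffusions, with $X_0=e$, and $F_n=P.X_n-X_n$ is the fluid (the history vector of \cite{note} is $H_n=X_n-e$);
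\item the error is the entrywise relative error up to scaling, that is, Hilbert's projective distance to $\pi$:
$$
\err(X)=\log\frac{\max_i X_i/\pi_i}{\min_i X_i/\pi_i}.
$$
\end{itemize}

The $n$-th \emph{diffusion} chooses a node $i_n$ and a number $\alpha_n\in[0,1]$, and adds $\alpha_n(F_{n-1})_{i_n}$ to the entry $i_n$ of the estimate. This is the operator $P^{\alpha_n}_{i_n}$ of \cite{note}. The diffusion is \emph{full} if $\alpha_n=1$, and \emph{partial} otherwise. Both kinds are allowed unless we say otherwise.

The \emph{sign} of a diffusion is that of the amount added. Diffusions that add zero are ignored when we count sign changes. The cost of a sequence is its number of diffusions. Our lower bounds apply even to sequences chosen with full knowledge of $P$ and $\pi$.

\subsection{Diffusion operators as averages}
Let $(w_{ij})$ be an irreducible nonnegative matrix whose $i$-th row and $i$-th column have the same sum $d_i$, for every $i$. Then $P_{ij}=w_{ij}/d_j$ is column-stochastic and $\pi$ is proportional to $d$. Every $P$ arises in this way, with $w_{ij}=P_{ij}\pi_j$. A symmetric $w$ gives the random walk on a weighted undirected graph.

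Put $Q_{ij}=w_{ij}/d_i$ and $y_i=NX_i/d_i$. In these variables, DI$+$ is the well-known asynchronous averaging process \cite{degroot,chen}.

\begin{theorem}\label{th:avg}
Initially $y_i=1/d_i$, and at all times $\err(X)=\log(\max y/\min y)$. A diffusion at $i$ performs
\begin{equation}\label{eq:avg}
y_i\leftarrow(1-\alpha)y_i+\alpha(Q.y)_i ,
\end{equation}
and its sign is that of the change of $y_i$. Hence $\max y$ never increases and $\min y$ never decreases.

Let $v_i=\lambda y_i+\lambda'$ for real constants $\lambda,\lambda'$. If $v\le\mu$ on a set $S$ and a node $i\in S$ is diffused, then afterwards
\begin{equation}\label{eq:drift}
v\le\mu+\frac1{d_i}\sum_{p\notin S}w_{ip}(v_p-\mu)^+\qquad\text{on }S.
\end{equation}
\end{theorem}
\begin{proof}
We have $NF_i/d_i=(Q.y)_i-y_i$, which gives \eqref{eq:avg}. The rows of $Q$ sum to one, so $v$ also follows \eqref{eq:avg}. Finally $(Q.v)_i-\mu=d_i^{-1}\sum_pw_{ip}(v_p-\mu)$, and the terms with $p\in S$ are at most zero.
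\end{proof}

\begin{theorem}\label{th:conv}
Suppose that, from some time on, only one sign is diffused, every node is visited infinitely often, and a visited node is fully diffused whenever its fluid has that sign. Then $X_n$ converges to a positive multiple of $\pi$.
\end{theorem}
\begin{proof}
We use monotonicity, as in \cite[Theorem 6]{note}. If the sign is positive, $y$ is eventually nondecreasing, and it is bounded. Its limit satisfies $y\ge Q.y$, so it is constant by irreducibility. The negative case is symmetric.
\end{proof}

\begin{remark}
If only positive fluids are diffused from the start, $\max y$ is invariant, so the limit is $\pi/(N\pi_{\min})$. Thus the convergence conjectured in \cite[Remark 3]{note} holds, but the accompanying bound $H_n+e\le1$ holds if and only if $\kappa\le N$.
\end{remark}

\section{Application to DI$+$}\label{sec:appli}
\subsection{Trade-off between cost and sign changes}
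Fix an integer $L\ge1$ and $0<\delta\le10^{-3}$. Put $\eta=\delta^2/3$ and $s_j=(-1)^j$. We build a weighted undirected graph on $N=5L+5$ nodes from:
\begin{itemize}
\item triangles $A_j=\{a_j,g_j,g'_j\}$, for $0\le j\le L$;
\item pairs $B_j=\{b_j,b'_j\}$, for $1\le j\le L$;
\item one more pair $Z=\{z,z'\}$.
\end{itemize}
We work with $u=y-1$ and prescribe the initial values
\begin{equation}\label{eq:init}
u(a_j)=s_j/3,\qquad u(b_j)=u(b'_j)=-s_j\eta,\qquad u=0\ \text{ elsewhere}.
\end{equation}
This amounts to prescribing the weighted degrees $d=1/(1+u)$, which lie in $[3/4,3/2]$. The edges between different groups are:
\begin{itemize}
\item from $b_j$ to each of the three nodes of $A_{j-1}$, with weight $\delta$;
\item from $b_j$ to $a_j$, with weight
\begin{equation}\label{eq:gamma}
\gamma_j=\frac{\eta}{1/3+\eta}\Big(d(b_j)-3\delta+\frac{\delta^2}{d(a_{j-1})}\Big)\in(0,\delta^2);
\end{equation}
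\item from $b'_j$ to $g_{j-1}$, with weight $3\delta+\gamma_j$;
\item from each of $z,z'$ to $g_L$, with weight $\delta^3/L$.
\end{itemize}
The edges inside the groups complete the degrees. The two nodes of a pair lack the same amount, and we join them by an edge of that weight. The nodes of a triangle lack amounts $r_1,r_2,r_3$ that are within $5\delta$ of $(3/4,1,1)$ or of $(3/2,1,1)$. We give the edge $12$ the weight $(r_1+r_2-r_3)/2>0$, and similarly for the other two edges.

The graph is connected, aperiodic and loopless, and each node has at most five neighbours. By Theorem~\ref{th:avg}, $|u|\le1/3$ at all times.

The idea is that $Z$ fixes the final level near $0$, so $B_j$ has to move in the direction $s_j$. To move quickly it needs the pull of $a_j$. This pull is masked by the opposite pull of $A_{j-1}$ until $A_{j-1}$ is almost at $0$. But by then $a_{j-1}$ is too weak to pull $B_{j-1}$. So the pairs must be treated in order, with alternating signs.

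\begin{theorem}\label{th:main}
On this graph, let $\eps=\delta^2/20$, and let $n_k$ be the least cost of a sequence that reaches $\err\le\eps$ with at most $k$ sign changes.
\begin{itemize}
\item[(a)] With $L$ sign changes, $4L+1$ full diffusions reach $\err=0$.
\item[(b)] For $0\le k<L$, we have $n_k>L$ and
$\displaystyle n_k>\frac1{200\,\delta}\Big\lfloor\frac L{k+1}\Big\rfloor$.
\item[(c)] For $1\le k<L$, we have $n_k\le3L+1+11L/(k\delta)$, using full diffusions only.
\end{itemize}
Hence, with absolute constants,
$$
n_k=\Theta\Big(L+\frac{L}{k\sqrt\eps}\Big)\qquad\text{for }1\le k<L .
$$
\end{theorem}

\begin{proof}[Proof of (a)]
For $j=1,\dots,L$ in turn, diffuse $a_{j-1},b_j,b'_j,a_{j-1}$. By induction, when block $j$ starts, $u$ vanishes on the earlier pairs, while $a_{j-1}$, $a_j$ and $B_j$ have their initial values. The first diffusion moves $u(a_{j-1})$ from $-s_j/3$ to $-s_j\delta\eta/d(a_{j-1})$. The second gives
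$$
s_j\,d(b_j)\,u(b_j)=-\eta\big(d(b_j)-3\delta-\gamma_j\big)-\frac{\delta^2\eta}{d(a_{j-1})}+\frac{\gamma_j}3=0
$$
by \eqref{eq:gamma}. All neighbours of $b'_j$ and of $a_{j-1}$ are now at $0$, so the last two diffusions bring these nodes to $0$. All four diffusions have the sign $s_j$. A final diffusion at $a_L$, of sign $s_{L+1}$, gives $u=0$ everywhere.
\end{proof}

\begin{proof}[Proof of (b)]
Consider a sequence of cost $n\le L/(100\delta)$ that ends with $\err\le\eps$. Applying \eqref{eq:drift} to $\pm u$ on $Z$ gives $|u(z)|\le n\delta^3/(3L)\le\eta/100$. At the end we also have $\max y-\min y\le\frac43\eps=\eta/5$. Therefore
\begin{equation}\label{eq:final}
|u|\le\eta/4\quad\text{on all nodes at the end.}
\end{equation}
In particular every $a_j$ is diffused. Since $L/(100\delta)>L$, this proves $n_k>L$.

Now assume $n\le\lfloor L/(k+1)\rfloor/(200\delta)$. We show that the sequence has at least $k+1$ sign changes. Put $C_j=A_{j-1}\cup B_j$ and $C_0=\emptyset$. Consider the $\lfloor L/(k+1)\rfloor$ sets
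$$
C_h\cup C_{h+1}\cup\dots\cup C_{h+k+1},\qquad h=0,\ k+1,\ 2(k+1),\dots,\qquad h+k+1\le L.
$$
A node belongs to at most two of them. So one of them receives at most $T=1/(100\delta)$ diffusions, and we fix its index $h$. When we discuss an index $j$, we write $v=s_ju$.

\medskip\noindent\emph{Step 1. For $\max(h,1)\le j\le h+k+1$, we have $|u|\le4\delta$ on $B_j$ at all times.}

Initially $v\le0$ on $C_j$. A node of $C_j$ has at most one edge leaving $C_j$, and its weight is at most $\delta^2$. By \eqref{eq:drift}, at all times
\begin{equation}\label{eq:over}
v\le T\cdot\tfrac43\cdot\delta^2\cdot\tfrac13\le\delta/200\qquad\text{on }C_j.
\end{equation}
Suppose that $v\le-\delta/2$ on both nodes of $B_j$ at some time. By \eqref{eq:drift} and \eqref{eq:over}, each later diffusion in $B_j$ raises this bound by at most
$$
\tfrac43\Big[(3\delta+\delta^2)\Big(\frac{\delta}{200}+\frac\delta2\Big)+\delta^2\Big(\frac13+\frac\delta2\Big)\Big]\le3\delta^2 .
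$$
We would end with $v\le-\delta/2+3\delta/100$ on $B_j$, contrary to \eqref{eq:final}. So $\max_{B_j}v>-\delta/2$ at all times.

Moreover, the two values on $B_j$ always differ by at most $3\delta$. Indeed, they start equal. A full diffusion puts one of them within $\frac43(3\delta+\delta^2)\frac23\le3\delta$ of the other, and a partial diffusion is a convex combination of this with the previous state. With \eqref{eq:over}, this proves Step 1.

\medskip\noindent\emph{Step 2. For $h+1\le j\le h+k+1$, there is a diffusion at $b_j$ of sign $s_j$, at a time $t_j$, just before which}
\begin{equation}\label{eq:event}
s_ju(a_j)>10\delta\qquad\text{and}\qquad|u|\le\delta\ \text{ on }A_{j-1}.
\end{equation}

Let $t^*$ be the first time at which $\max_{B_j}v\ge-\eta/2$. It exists by \eqref{eq:final}. The outside neighbours of $A_{j-1}$ are the nodes of $B_j$, where $v<0$ before $t^*$, and $b_{j-1}$ if $j\ge2$, to which Step 1 applies. Initially $v\le0$ on $A_{j-1}$. So \eqref{eq:drift} gives, before $t^*$,
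\begin{equation}\label{eq:small}
v\le T\cdot\tfrac43\cdot\delta^2\cdot4\delta\le\eta/2\qquad\text{on }A_{j-1}.
\end{equation}

The largest value that $v$ has taken so far on $B_j$ starts at $-\eta$, and it is at least $-\eta/2$ at time $t^*$. Hence some diffusion, at a time $t_j\le t^*$ and a node $i\in B_j$, raises this record by at least $\eta/(2T)=50\delta\eta$. This diffusion has the sign $s_j$. Let $\mu\in[-\eta,-\eta/2)$ be the previous record. Since $\alpha\le1$ and $v_i\le\mu$, just before the diffusion we have $(Q.v)_i\ge\mu+50\delta\eta$. As $d_i\ge3/4$, this gives
$$
\sum_pw_{ip}(v_p-\mu)\ge37\delta\eta .
$$
The term of the other node of $B_j$ is at most zero, and the remaining weights sum to at most $4\delta$. Therefore
\begin{equation}\label{eq:pull}
\sum_{p\notin B_j}w_{ip}v_p\ge33\delta\eta .
\end{equation}
By \eqref{eq:small}, the nodes of $A_{j-1}$ contribute at most $2\delta\eta$ to this sum. So $i=b_j$ and $\gamma_jv(a_j)\ge31\delta\eta$, whence $v(a_j)\ge31\delta/3>10\delta$.

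Inequality \eqref{eq:pull} also gives $\delta\sum_{p\in A_{j-1}}v_p\ge-\gamma_j/3\ge-\delta^2/3$. With \eqref{eq:small}, each node of $A_{j-1}$ then has $-\delta/3-\eta\le v\le\eta/2$. This proves \eqref{eq:event}.

\medskip\noindent\emph{Step 3. The times $t_j$ are increasing.}

Let $h+2\le j\le h+k+1$. By Step 1, all outside neighbours of $A_{j-1}$ satisfy $|u|\le4\delta$ at all times. By \eqref{eq:event} and \eqref{eq:avg}, it follows that $|u|\le4\delta$ on $A_{j-1}$ from just before $t_j$ onwards. But $|u(a_{j-1})|>10\delta$ just before $t_{j-1}$. Hence $t_{j-1}<t_j$.

Finally, for $j=h+k+1$, \eqref{eq:event} and \eqref{eq:final} force a diffusion of sign $-s_j$ at $a_j$ after $t_j$. We have found $k+2$ diffusions whose signs alternate in time, and so at least $k+1$ sign changes.
\end{proof}

\begin{proof}[Proof of (c)]
Let $m$ be the even number in $\{k,k+1\}$. We use $m$ phases. In phase $r$, for each $j\in\{1,\dots,L+1\}$ with $j\equiv r\pmod m$, we diffuse $a_{j-1}$ and then, if $j\le L$, we treat $B_j$ as described below. All these diffusions will have the sign $s_j=s_r$, so there are at most $m-1\le k$ sign changes.

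The nodes $g_j,g'_j,z,z'$ stay at $0$, and all pairs will keep $|u|\le\eta$. Thus the diffusion of $a_{j-1}$ leaves $|u(a_{j-1})|\le2\delta\eta$, and it has the sign $s_j$.

If $r<m$, we diffuse $b_j$ and then $b'_j$. The node $a_j$ still has its initial value, and $u(a_{j-1})$ is within $4\delta\eta$ of its value at the corresponding point of (a). So both nodes move from $-s_j\eta$ to within $2\delta\eta$ of $0$.

If $r=m$, then $s_j=1$, and $a_j$ was diffused in phase 1. All outside neighbours of $B_j$ have $|u|\le2\delta\eta$. We diffuse $b_j$ and $b'_j$ alternately. The successive values produced satisfy
$$
\zeta_0=-\eta,\qquad\zeta_{t+1}=(1-q)\zeta_t+q\xi_t,\qquad 2\delta\le q\le4\delta,\qquad|\xi_t|\le2\delta\eta .
$$
While $-\eta\le\zeta_t\le-\eta/20$, the increments lie in $[\delta\eta/11,\,5\delta\eta]$. We stop as soon as both nodes are at least $-\eta/10$. This takes at most $11/\delta$ diffusions, all positive, and both values are then still below $-\eta/20$.

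The case $r=m$ concerns at most $L/k$ pairs, which gives the stated cost. At the end $-\eta/10\le u\le2\delta\eta$ everywhere, so $\err\le3\eta/20=\eps$.
\end{proof}

\begin{remark}
Take $L=k+1$. Then $k+1$ sign changes solve the problem exactly in $4k+5$ diffusions, while $k$ sign changes need more than $1/(900\sqrt\eps)$. For $\delta=2^{-p}$, the entries of $P$ are rationals with $O(p+\log L)$ bits, so for fixed $k$ the gap is exponential in the input size. Since $\pi_{\min}\ge1/(2N)$, the lower bounds also hold for reaching the $L_1$ error $\eps/(8N)$ with the normalized estimate.
\end{remark}

\subsection{Full diffusions}
If only full diffusions are allowed, the loss is not bounded by any function of $N$, $k$ and $\eps$. The example uses the oscillation behind the snake configuration of \cite[Remark 3]{note}, in which fluids of opposite signs follow each other around a cycle. Here a weak chord damps the oscillation, and every fast sequence has to oscillate.

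\begin{theorem}\label{th:snake}
Let $k\ge0$, $T\ge1$ and $\beta=1/(8k+16)$. There is an irreducible aperiodic stochastic matrix of size $5$, with zero diagonal, such that:
\begin{itemize}
\item the periodic sequence of full diffusions $1,3,2,1,3,2,\dots$ gives $\err(X_{3m})\le2\beta\exp(-\beta m)$ for all $m\ge0$;
\item every sequence of at most $T$ full diffusions with at most $k$ sign changes ends with $\err>\beta/4$.
\end{itemize}
\end{theorem}
\begin{proof}
Choose $0<\sigma\le\min(\beta,1/(80T))$, and put
$$
\rho=1-\beta-\sigma,\quad\delta=(1+\rho)\sigma,\quad\omega=\frac\rho{1+\rho},\quad\Delta=\frac\beta{1-\beta},\quad c=1+\Delta\omega .
$$
Then $1-\beta-\delta=\rho^2+\beta\rho$, $\ 7/15\le\omega<1/2$ and $T\delta\le1/40$. The nonzero weights are
\begin{gather*}
w_{21}=1,\qquad w_{32}=1-\beta,\qquad w_{12}=\beta,\qquad w_{13}=1-\beta-\delta,\\
w_{14}=w_{53}=\delta,\qquad w_{45}=1/c,\qquad w_{54}=1/c-\delta .
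\end{gather*}
The row sums and the column sums are both $d=(1,1,1-\beta,1/c,1/c)$. The graph is strongly connected and has cycles of lengths $2$ and $3$.

The vector $u=(y-1)/\Delta$ starts at $(0,0,1,\omega,\omega)$ and stays in $[0,1]^5$. Full diffusions at the first three nodes act by
$$
u_2\leftarrow u_1,\qquad u_3\leftarrow u_2,\qquad u_1\leftarrow u_3+\beta(u_2-u_3)+\delta(u_4-u_3).
$$
Initially $u-\omega=(-\rho,-\rho,1,0,0)/(1+\rho)$, and each period $1,3,2$ multiplies this vector by $-\rho$. Since $y\ge1$, we get $\err(X_{3m})\le\Delta\rho^m$. This proves the first point.

For the second point, trace the final value of $u_1$ backwards. A value on node $1$ is traced to the value of node $3$ used at the last diffusion of node $1$. A value on node $3$ is traced to node $2$, and a value on node $2$ to node $1$, in the same way. The trace stops at an initial value, which is $0$ or $1$. Let $t_1<\dots<t_p$ be the times of the diffusions of node $1$ on this trace. The final value of $u_1$ is the initial value plus the sum of the corrections $\beta(u_2-u_3)+\delta(u_4-u_3)$ at these times.

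For $r\ge2$, the value $u_3$ used at $t_r$ was copied from node $2$ between $t_{r-1}$ and $t_r$. So $|u_2-u_3|$ at $t_r$ is at most the variation of $u_2$ over that interval. Between two sign changes $u_2$ is monotone, so its total variation is at most $k+1$. At $t_1$ we use $|u_2-u_3|\le1$. Hence $u_1$ ends within $\beta(k+2)+T\delta=1/8+T\delta$ of $0$ or of $1$.

Applying \eqref{eq:drift} to $\pm u$ on $\{4,5\}$ gives $|u_4-\omega|\le2T\delta$. Thus, at the end,
$$
|u_1-u_4|\ge\frac7{15}-\frac18-\frac3{40}=\frac4{15},\qquad\err\ge\frac{\Delta}{1+\Delta}\cdot\frac4{15}=\frac{4\beta}{15}>\frac\beta4 .\qedhere
$$
\end{proof}

\begin{remark}\label{rem:hit}
For $k\ge1$, such gaps require long hitting times. Fix a node $o$, and let $\tau$ be the largest expected time for the chain $Q$ to hit $o$. Sweep through the other nodes, fully diffusing the negative fluids. After a sweep, $(y-y_o)^+$ is at most its previous value multiplied by the matrix $Q$ with row and column $o$ removed. By Markov's inequality, $\lceil2\tau\rceil$ sweeps halve its maximum. Doing the same afterwards with the positive fluids, one sign change gives $\err\le\eps\le1$ in $O(N\tau\log(3\kappa/\eps))$ full diffusions.

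In the proof of Theorem~\ref{th:snake}, $\tau=O(1/\delta)$ for $o=1$, and a bounded number of halvings reaches the error $\beta/4$. So the lower bound of order $1/\delta$ obtained there is tight for $k\ge1$.
\end{remark}

\subsection{One sign change}
Partial diffusions behave differently: the loss is at most linear in $1/\eps$, whatever the hitting times. The proof is a comparison argument in the spirit of \cite[Theorem 5]{note}. It is an existence result, since the coefficients $\alpha_n$ that it uses depend on $\pi$.

\begin{theorem}\label{th:sim}
Let $X_0,\dots,X_n$ be produced by any sequence of diffusions, and put $K=N\max_{t,i}(X_t)_i$. Then $1\le K\le\min(\kappa,1+Nn)$. For every integer $r\ge1$, some sequence of at most $2rn$ diffusions with at most one sign change ends with
$$
\err\le\err(X_n)+K/r .
$$
\end{theorem}
\begin{proof}
Let $y(t)$ be the given trajectory, so that $K=\max_{t,i}y_i(t)/y_i(0)$. Theorem~\ref{th:avg} gives $K\le\kappa$. The fluid has sum zero, and its $L_1$ norm is at most $2$ initially and does not increase. So a diffusion moves at most $1$, and $K\le1+Nn$.

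Put $c^-=\min y(n)$ and $c^+=\max y(n)$. We build a new trajectory $\hat y$ from $y(0)$. A \emph{round} visits $i_1,\dots,i_n$ in order.

\medskip\noindent\emph{Positive rounds.} During $r$ rounds, a visit to $i$ performs
$$
\hat y_i\leftarrow\max\big(\hat y_i,\ \min(c^-,(Q.\hat y)_i)\big).
$$
This is a diffusion of a nonnegative amount, and it preserves $y(0)\le\hat y\le\max(c^-,y(0))$. Suppose that a round starts with $\hat y\ge(1-\theta)c^-$, where $0<\theta\le1$. Put
$$
\lambda=\frac{\theta}{K-1+\theta},\qquad f(t)=(1-\lambda)(1-\theta)c^-+\lambda\,y(t).
$$
Then $f(0)\le\hat y$, and $f$ follows \eqref{eq:avg} along the given sequence. Since $(1-\lambda)(1-\theta)+\lambda K=1$, we also have $f(t)\le\max(c^-,y(0))$.

Assume $f(t-1)\le\hat y$ before the visit to $i=i_t$. Then $f_i(t)$ is at most $\max(\hat y_i,(Q.\hat y)_i)$ and at most $\max(\hat y_i,c^-)$. So $f(t)\le\hat y$ after the visit. By induction, the round ends with $\hat y\ge f(n)\ge(1-\theta')c^-$, where
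$$
\theta'=(1-\lambda)\theta=\frac{(K-1)\theta}{K-1+\theta}.
$$
Starting from $\theta=1$, we obtain after $r$ rounds
\begin{equation}\label{eq:low}
\hat y\ge\frac{r}{K-1+r}\,c^- .
\end{equation}
(If $K=1$, this holds from the first round on.)

\medskip\noindent\emph{Negative rounds.} During $r$ further rounds, a visit to $i$ performs
$$
\hat y_i\leftarrow\min\big(\hat y_i,\ \max(c^+,(Q.\hat y)_i)\big).
$$
This is a diffusion of a nonpositive amount. It preserves \eqref{eq:low} and $\hat y\le\max(c^+,y(0))$. Suppose that a round starts with $\hat y\le c^++\lambda y(0)$, which holds for the first one with $\lambda=1$. The same induction, now with the upper bound $f(t)=c^++\lambda y(t)\ge c^+$, shows that the round ends with $\hat y\le(1+\lambda)c^+$. Consequently
$$
\hat y-c^+\le\min\big(\lambda c^+,\ (y(0)-c^+)^+\big)\le\frac\lambda{1+\lambda}\,y(0).
$$
So the $r$-th negative round starts with $\lambda=1/r$, and it ends with $\hat y\le(1+1/r)c^+$. Together with \eqref{eq:low}, this bounds the error by
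$$
\log\frac{c^+}{c^-}+\log\Big(1+\frac1r\Big)+\log\Big(1+\frac{K-1}r\Big)\le\err(X_n)+\frac Kr .\qedhere
$$
\end{proof}

The order $1/r$ in this bound cannot be improved.

\begin{theorem}\label{th:one}
For $0<\eps\le5\cdot10^{-5}$, there is a connected weighted undirected graph on $12$ nodes, with $\kappa=2$, on which six full diffusions reach $\err=0$, while a sequence with at most one sign change needs more than $1/(40\eps)$ diffusions to reach $\err\le\eps$.
\end{theorem}
\begin{proof}
Put $\delta=20\eps$, and this time $\eta=\delta/3$. Take the groups $A_1,A_2,B_1,B_2,Z$ with the initial values \eqref{eq:init} for $u=y-1$. Give the edges $b_ja_j$ and $b'_jg_j$ the weight $d(b_j)\delta/(1+\delta)$, and the edges $zg_1$ and $z'g_2$ the weight $\delta^3$. Complete the degrees inside the groups as before. Each diffusion of the sequence $b_1,b'_1,a_1,b_2,b'_2,a_2$ brings its node to $0$.

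Suppose that $n\le1/(2\delta)$ diffusions with at most one sign change reach $\err\le\eps$. Then $|u(z)|\le n\delta^3/3\le\eta/100$ and $\frac43\eps=\eta/5$, so \eqref{eq:final} holds again. Choose $j\in\{1,2\}$ such that the sequence consists of diffusions of sign $-s_j$ followed by diffusions of sign $s_j$, where either part may be empty. Put $v=s_ju$.

When the second part starts, $v\le-\eta$ on $B_j$. During that part $v$ is nondecreasing, so by \eqref{eq:final} it is at most $\eta/4$ on every node. By \eqref{eq:drift}, each diffusion raises the bound on $B_j$ by at most $\frac54\delta\eta$. We end with $v\le-\frac38\eta$ on $B_j$, contrary to \eqref{eq:final}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We showed that the one-signed strategy for DI$+$ cannot be made competitive with the best sequence by allowing any fixed number of sign changes. With full diffusions, the loss is unbounded on five nodes. With partial diffusions, $\kappa\le2$ and an additional error $\eps$, the worst-case loss factor is $\Theta(1/\eps)$ for one sign change. For each fixed $k\ge2$, it lies between the orders $\eps^{-1/2}$ and $\eps^{-1}$, and we have not determined the exact exponent.

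\end{document}
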